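# The Optimal Load of Heterogeneous Coded Distributed Computing: First- and Second-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woolsey, Chen and Ji showed that a heterogeneous MapReduce network can communicate less than a homogeneous one if nodes with more storage compute more output functions. They asked for the information theoretic limit when each node's storage is given and both the file mapping and the function assignment are free. We answer this question asymptotically, in the standard model with uncoded storage, independent intermediate values, and arbitrarily many files and functions. Let node $k$ store a fraction $\mu_k<1$ of the files, and put $r=\sum_k\mu_k$ and $\Omega=\sum_k\mu_k/(1-\mu_k)$. For every network with $r>1$, the optimal load satisfies $(1-1/r)\Omega\le 1/L^*\le\Omega+1+\sqrt{1+2\Omega}$. Hence $L^*\Omega\to1$ as $r\to\infty$, uniformly over storage profiles. For any fixed number of node classes growing proportionally, we determine $1/L^*$ up to a vanishing additive error: it is $\Omega$ plus an explicit constant. To the same precision, we characterize all trade-offs between the classes by one semidefinite condition. The converses hold for nonlinear and multi-round shuffles.

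**Index Terms.** Coded distributed computing, communication load, heterogeneity, function assignment, converse, submodularity

## I. Introduction

Coded distributed computing (CDC) replicates Map computations so that one transmission in the Shuffle phase can serve many nodes. For $K$ nodes with equal numbers of output functions and integer computation load $r$, Li *et al.* [1] proved that the optimal communication load is $\frac1r(1-\frac rK)$.

Equal function assignment is a real restriction when nodes differ. The hypercuboid design of Woolsey, Chen and Ji [2] gives a node with storage fraction $\mu_k$ a share of the functions proportional to $\mu_k/(1-\mu_k)$. Its load is

$$L_{\rm c}=\frac{r}{r-1}\cdot\frac1\Omega,\qquad \Omega=\sum_{k=1}^K\frac{\mu_k}{1-\mu_k},\tag{1}$$

which can be below the value in [1]. The converse in [2] is within a factor $2r/(r-1)$ of (1), but applies only to the hypercuboid's own file mapping and function assignment. That paper closes by asking for a converse that fixes neither.

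Several other works treat heterogeneous networks. Kiamari *et al.* [3] solved the three-node case with equal function shares. Xu and Tao [4] gave a scheme for arbitrary storage, with a constant gap to the optimum of an equivalent homogeneous network. Xu, Shao and Tao [5] gave linear programming bounds that meet for approximately homogeneous and grouped homogeneous networks. Wang and Wu [6] studied prescribed mappings and assignments. For device-to-device caching with equal demand sizes, Ibrahim *et al.* [7] obtained exact results for three users and for small, large or nearly equal caches. Unequal function sizes are also used in [8] to lower implementation complexity. To our knowledge, none of these works determines the jointly optimized load of a general large network, even to first order.

The contributions of this paper are the following.

- First, we prove a converse for every storage profile with $r>1$, valid for all file mappings, function assignments and shuffles. It shows that (1) is optimal up to a factor $1+O(r^{-1/2})$. It also shows that the function assignment of [2] is asymptotically the only optimal one.
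- Second, for a fixed number of proportionally growing node classes, we find the exact second-order trade-off between the classes and deduce $1/L^*$ up to $o(1)$. This precision distinguishes a coding gain of $r-1$ from one of $r$. For the storage profiles of [2], the result is
$$\frac1{L^*}=\Omega+\frac{\sum_k\mu_k}{\sum_k\mu_k(1-\mu_k)}-\frac1{1-\min_k\mu_k}+o(1).\tag{2}$$
- Third, we develop the two tools behind these results. One is an entropy inequality that contains the permutation bound of [2], [9], [10] and also charges nodes for transmitting. The other is a file mapping in which the numbers of copies in the classes fluctuate with a designed covariance.

Section II gives the model. Section III treats arbitrary storage, and Section IV treats large node classes. Section V compares the results with earlier designs, and Section VI concludes. Proofs are in the appendices.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$, $a^+=\max(a,0)$ and $c(\mathcal J)=\sum_{p\in\mathcal J}c_p$. The vectors $e_p$ and $\mathbf 1$ are the $p$-th unit vector and the all-ones vector. Vector inequalities are coordinatewise, and $A\succeq0$ means that $A$ is positive semidefinite.

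## II. Network Model and Problem Formulation

We use the model of [1], [2], with $K$ nodes, $N$ files and $Q$ output functions. Each function and each file determine one intermediate value (IV). The $QN$ IVs are independent uniform strings of $T$ bits.

Node $k$ stores a set $\mathcal M_k$ of at most $\mu_kN$ files and computes all their IVs. Thus $\mu_k$ limits both its storage and its Map computation. Each $\mu_k\in(0,1)$ is rational, and $r=\sum_k\mu_k>1$. The functions are partitioned into sets $\mathcal W_1,\dots,\mathcal W_K$, which may be empty.

The Shuffle phase is a sequence $X=(X_1,X_2,\dots)$ of broadcasts with fixed senders and lengths. Each broadcast is an arbitrary function of its sender's IVs and the earlier broadcasts. Node $k$ must then recover all IVs of the functions in $\mathcal W_k$ without error. The communication load $L$ is the total number of broadcast bits divided by $QNT$.

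**Definition 1.** The optimal load $L^*$ is the infimum of $L$ over all $N,Q,T$, file mappings, function assignments and shuffles.

Put $q_k=1-\mu_k$ and $\omega_k=\mu_k/q_k$. For a given scheme, define the *throughput* and the *excess* of node $k$ by

$$x_k=\frac{|\mathcal W_k|}{QL},\qquad \nu_k=q_kx_k-\mu_k .$$

Then

$$\frac1L=\sum_kx_k=\Omega+\sum_k\frac{\nu_k}{q_k}.\tag{3}$$

In converse proofs we assume $|\mathcal M_k|=\mu_kN$. This loses nothing: we can run several copies of a scheme and give nodes extra files that they ignore, without changing $L$ or $x_k$. We write $\mathcal S$ for the set of nodes holding a uniformly random file, so that $\Pr(k\in\mathcal S)=\mu_k$.

## III. Networks with Arbitrary Storage

### A. An Example

Take $a\ge2$ nodes with storage $1-1/a$ and two nodes with storage $1/2$. The last two nodes split the library and receive no functions. Each half is divided into $a$ equal parts, and each of the first $a$ nodes misses a different part. These $a$ nodes share the functions equally.

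One XOR from each of the last two nodes serves all $a$ nodes at once, so $1/L=a^2$. Here $\Omega=a^2-a+2$. Thus $1/L^*$ can exceed $\Omega$ by about $\sqrt\Omega$, and a general converse must allow for this.

### B. General Scheme

The load (1) is achievable for every storage profile. The following is the scheme of Xu and Tao [4], with the first copy of each file allocated in proportion to storage.

**File Mapping 1:** Node $\ell$ owns a fraction $\mu_\ell/r$ of the files. Every node $k$ other than the owner stores a file independently with probability $\pi_k=(\mu_k-\mu_k/r)/(1-\mu_k/r)$. These probabilities are realized as exact fractions of the library. Node $k$ then stores a fraction $\mu_k$, and $\pi_k/(1-\pi_k)=(1-1/r)\omega_k$.

**Function Assignment 1:** Set $|\mathcal W_k|/Q=\omega_k/\Omega$.

**Shuffle Method 1:** Let $a(\ell,\mathcal R)$ be the fraction of files whose owner is $\ell$ and whose other holders are exactly $\mathcal R$. A node $k\in\mathcal R$ needs, from the files labeled $(\ell,\mathcal R\setminus k)$, the normalized amount

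$$\frac{\omega_k}{\Omega}\cdot\frac{1-\pi_k}{\pi_k}\,a(\ell,\mathcal R)=L_{\rm c}\,a(\ell,\mathcal R).$$

This does not depend on $k$, and node $\ell$ broadcasts the XOR of these blocks. Summing over $\ell$ and nonempty $\mathcal R$ gives $L\le L_{\rm c}$.

### C. Optimality

Fix any scheme. Call an IV *requested* if the node that needs it does not store its file. The *group* of a requested IV consists of that node and the holders of the file. Any nonempty $\mathcal T\subseteq[K]$ is regarded as a possible group. For a family $E$ of groups, let $V_E$ collect the requested IVs whose groups are in $E$.

We measure entropy in units of $LQNT$ bits and condition throughout on the IVs that are not requested. Define

$$f(E)=H(X\mid V_{E^c}),\qquad f_k(E)=\sum_{t:\ k\text{ sends }X_t}H(X_t\mid X_1,\dots,X_{t-1},V_{E^c}).$$

These functions are nondecreasing in $E$, and $\sum_kf_k=f\le1$. The function $f$ is the one used in the polymatroidal bound for index coding [9]. For a nonnegative function $u$ on groups, put

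$$\hat f(u)=\int_0^\infty f(\{\mathcal T:u(\mathcal T)>t\})\,dt,$$

and define $\hat f_k$ in the same way. Functions on groups are *comonotone* if they are all nonincreasing functions of one real parameter $\theta(\mathcal T)$.

**Lemma 1.** Let $u,g_1,\dots,g_K$ be nonnegative and comonotone. If $u(\mathcal T)+\sum_{k\in\mathcal T}g_k(\mathcal T)\le u_0(\mathcal T)$ for every $\mathcal T$, then

$$\hat f(u_0)\ge\hat f(u)+\sum_k\Big(x_k\,\mathbb E\big[1_{k\notin\mathcal S}\,g_k(\mathcal S\cup k)\big]+\hat f_k(g_k)\Big).\tag{4}$$

*Proof:* See Appendix A. ∎

One can read $u_0$ as a budget held by each group, $g_k$ as a price paid to its member $k$, and $u$ as what remains. The inequality can then be applied again to $u$.

**Remark 1.** Order the nodes as $k_1,\dots,k_K$. At step $i$, let $u_0=g_{k_i}$ indicate the groups avoiding $k_1,\dots,k_{i-1}$, let $u$ indicate those also avoiding $k_i$, and set the other prices to zero. Summing (4) and dropping the terms $\hat f_k$ gives the permutation bound [2, Theorem 4].

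**Lemma 2.** Every scheme satisfies $\nu_k\le q_k$ for all $k$, and $\sum_k\nu_k^+\le2$.

**Theorem 1.** For every storage profile with $r>1$,

$$\Big(1-\frac1r\Big)\Omega\le\frac1{L^*}\le\Omega+\Delta,\qquad \Delta=\min\Big\{\frac2{\min_kq_k},\ 1+\sqrt{1+2\Omega}\Big\}.$$

Moreover, every scheme of load $L$ satisfies

$$\sum_k\Big|\frac{|\mathcal W_k|}Q-\frac{\omega_k}\Omega\Big|\le2L\Delta+2(L\Omega-1)^+.\tag{5}$$

*Proof:* Lemma 2 and Theorem 1 are proved in Appendix B. ∎

Since $\Omega\ge r$, we have $L^*\Omega\to1$ as $r\to\infty$, however the storage is distributed. By (5), the function shares of any asymptotically optimal schemes approach $\omega_k/\Omega$ in total variation. The example above shows that the order $\sqrt\Omega$ in the upper bound cannot be improved.

## IV. Networks with Large Node Classes

Fix $P$ classes $\mathcal C_1,\dots,\mathcal C_P$ with storage fractions $\mu_1<\dots<\mu_P$. Class $\mathcal C_p$ has $\kappa_pn$ nodes, where the positive integers $\kappa_p$ are fixed and $n\to\infty$. This is the scaling of Case 2 in [2, Section V], with arbitrary rational storage fractions. Here $\mu_p,q_p,\omega_p$ denote the common values in class $p$. Put

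$$\rho_p=\kappa_p\mu_p,\qquad s_p=\kappa_p\mu_pq_p .$$

**Definition 2.** A vector $d\in\mathbb R^P$ is *attainable* if there are schemes, one for each large $n$, with

$$\sum_{k\in\mathcal C_p}\nu_k\ge d_p-o(1)\quad\text{for every }p.\tag{6}$$

The schemes need not treat nodes of one class alike. Condition (6) says that class $p$ has total throughput at least $\kappa_pn\omega_p+d_p/q_p-o(1)$.

For $z\in\mathbb R^P$, define the symmetric matrix

$$A(z)_{jp}=\frac{1_{j=p}}{s_p}-\max(z_j,z_p).$$

We will show that $d$ is attainable exactly when there is a probability vector $\tau$ such that

$$A(z)\succeq0,\qquad z_p=\frac{d_p+\tau_p}{s_p}.\tag{7}$$

In the scheme, $\tau_p$ is the fraction of the traffic sent by class $p$.

### A. Two-Class Example

Take $16n$ nodes with storage $1/8$ and $8n$ nodes with storage $1/2$. For $n=1$ this network appears in [2, Section V]. The hypercuboid stores each file at exactly $2n$ weak and $4n$ strong nodes, and achieves $1/L_{\rm c}=72n/7-12/7$.

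Condition (7) holds with $\tau=(1,0)$ and $d=(-8/15,8/15)$. In the corresponding scheme the weak nodes send the coded packets. The numbers of weak and strong holders of a file fluctuate in opposite directions, each with variance close to $14n/15$. This gives $1/L\ge72n/7+16/35-o(1)$. Theorem 4 shows that $16/35$ is the best possible constant.

### B. General Scheme

Let $d$ and $\tau$ satisfy (7), and fix a small $\delta>0$. Put

$$D=\operatorname{diag}(s_p),\qquad \Sigma=DA(z)D+\delta D,\qquad \zeta=d+\tau-2\delta\mathbf 1 .$$

The matrix $\Sigma$ is positive definite. Let $G$ be a centered Gaussian vector with covariance $n\Sigma$, conditioned on $\|G\|_2\le\sqrt n\ln n$. With rounding to the nearest integer, define

$$Y=\operatorname{round}(n\rho-\delta\mathbf 1+G),\qquad Y'=\operatorname{round}(n\rho-\delta\mathbf 1+\zeta+G).$$

The *counts* of a set of nodes are the sizes of its intersections with the classes.

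**File Mapping 2:** The holder set of a file is uniform among the sets with counts $Y$.

**Function Assignment 2:** Each node of class $p$ receives a share of the functions proportional to

$$\bar x_p=\frac{\mathbb EY'_p-\tau_p}{\kappa_pn-\mathbb EY_p}.$$

**Shuffle Method 2:** Channel time is divided among pairs $(\mathcal T,\ell)$ according to the following law. The set $\mathcal T$ is uniform among the sets with counts $Y'$. A class is drawn independently from $\tau$, and $\ell$ is a uniform member of $\mathcal T$ in that class.

Node $\ell$ sends the XOR of one packet for each $k\in\mathcal T\setminus\ell$. That packet contains bits requested by $k$ from files held by all of $\mathcal T\setminus k$, so it can be encoded and decoded. As in [7], these files may have further holders. Appendix C shows how to fill the packets. Leftover bits are sent uncoded.

### C. Achievable Trade-off between Node Classes

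**Theorem 2.** If (7) holds for some probability vector $\tau$, then $d$ is attainable.

*Proof:* See Appendix C. ∎

### D. Optimality

**Theorem 3.** Suppose that (6) holds along an infinite sequence of values of $n$, for arbitrary file mappings, function assignments and shuffles. Then (7) holds for some probability vector $\tau$.

*Proof:* See Appendix D. ∎

To optimize over this region, put $S_p=\sum_{j\le p}s_j$ and $R_p=\sum_{j\le p}\rho_j$. Form the greatest convex minorant of the points

$$\big(S_p,\sqrt{R_p}\big),\qquad p=0,1,\dots,P,$$

and let $\lambda_p$ be its slope on $[S_{p-1},S_p]$.

**Theorem 4.** For fixed $P$, $\kappa_p$ and $\mu_1<\dots<\mu_P$, as $n\to\infty$,

$$\boxed{\ \frac1{L^*}=\Omega+\sum_{p=1}^Ps_p\lambda_p^2-\frac1{1-\mu_1}+o(1).\ }\tag{8}$$

If $1-\mu_1\le2(1-\mu_P)$, then $\sum_ps_p\lambda_p^2=R_P/S_P$, and (8) becomes (2). In particular, this holds whenever $\mu_P\le1/2$.

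*Proof:* See Appendix E. ∎

## V. Discussions

### A. Homogeneous CDC

For $P=1$, the two correction terms in (8) cancel, leaving $1/L^*=r/(1-r/K)+o(1)$. Thus unequal function assignments do not improve on [1] at this order when the storage is equal.

### B. Heterogeneous CDC

Every hypercuboid network has $\mu_k\le1/2$, so Theorem 1 gives

$$L_{\rm c}\le\frac{r+4}{r-1}\,L^* .$$

This compares the hypercuboid with all designs under the same storage constraints, and the factor tends to one.

At second order the hypercuboid is not optimal, since $1/L_{\rm c}=\Omega-\Omega/r$. By the Cauchy–Schwarz inequality, for $P\ge2$,

$$\sum_ps_p\lambda_p^2\ge\frac{R_P}{S_P}>\frac1{1-\mu_1}.$$

Hence $1/L^*$ exceeds $\Omega$ by a positive constant in the limit.

For two classes, the sum in (8) equals $R_2/S_2$ if $\sqrt{\rho_1}/s_1\ge\sqrt{R_2}/S_2$. Otherwise it equals

$$\frac{\rho_1}{s_1}+\frac{(\sqrt{\rho_1+\rho_2}-\sqrt{\rho_1})^2}{s_2}.$$

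These comparisons concern communication only. Our schemes use exponentially many files, and we do not claim the complexity advantage of the hypercuboid.

## VI. Conclusions and Future Directions

We determined the jointly optimized load of heterogeneous CDC to first order for all storage profiles with $r\to\infty$. For a fixed number of proportionally growing classes, we also determined its second-order term and the full second-order trade-off between classes. The exact load of a general finite network remains open. So does the number of files needed to attain (8).

## Appendix A: Proof of Lemma 1

We have $f(\emptyset)=0$. For $\mathcal T\notin E$, independence of the IVs gives

$$f(E\cup\{\mathcal T\})-f(E)=H(V_{\{\mathcal T\}})-H\big(V_{\{\mathcal T\}}\mid X,V_{(E\cup\{\mathcal T\})^c}\big).$$

This is nonincreasing in $E$, so $f$ is submodular. By Lovász's theorem [11], the extension $\hat f$ of a submodular function is convex. Being positively homogeneous, it is subadditive. From its definition, $\hat f$ is also nondecreasing, and additive on comonotone functions.

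Let $E_k$ be the family of groups containing $k$. Then $V_{E_k}$ consists of the requested IVs that $k$ holds, denoted $V'$, and those that $k$ requests, denoted $V''$. Therefore

$$f(E)-f(E\setminus E_k)=I(X;V'\mid V_{E^c})+I(X;V''\mid V',V_{E^c}).$$

The first term is at least $f_k(E)$ by the chain rule, because each broadcast of $k$ is determined by $V'$ and the past. Since $k$ decodes $V''$, the second term equals $H(V''\mid V',V_{E^c})$. Each file missed by $k$ contributes $x_k/N$ to the entropy of $V''$. Hence

$$f(E)\ge f(E\setminus E_k)+f_k(E)+x_k\Pr(k\notin\mathcal S,\ \mathcal S\cup k\in E).\tag{9}$$

Integrating (9) over the level sets of $g_k$ gives

$$\hat f(g_k)-\hat f(g_k1_{k\notin\mathcal T})\ge\hat f_k(g_k)+x_k\,\mathbb E[1_{k\notin\mathcal S}\,g_k(\mathcal S\cup k)].$$

The properties of $\hat f$ above give

$$\hat f(u_0)+\sum_k\hat f(g_k1_{k\notin\mathcal T})\ge\hat f\Big(u+\sum_kg_k\Big)=\hat f(u)+\sum_k\hat f(g_k).$$

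Combining the last two displays proves (4). ∎

## Appendix B: Proof of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Taking all groups in (9) gives $q_kx_k\le1$, so $\nu_k\le q_k$.

In the rest of this proof, sums range only over nodes with $\nu_k>0$, and all other nodes get price zero. Put $\alpha_k=x_k/(1+x_k)$ and $\beta_k=1-\alpha_k$. Since $\nu_k\le x_k$ and $\nu_k\le q_k\le1/x_k$,

$$\nu_k\le\min(x_k,1/x_k)\le4\alpha_k\beta_k .$$

We may therefore assume $\sum_k\alpha_k\beta_k\ge1/2$. Define

$$a=\tfrac12+\sum_k\alpha_k>1,\qquad h_k(\theta)=\frac1{\alpha_k+\beta_k\theta}=\frac{1+x_k}{x_k+\theta}.$$

Let $\theta_{\mathcal T}$ be the least $\theta\ge0$ with $\sum_{k\in\mathcal T}h_k(\theta)\le a$. Lemma 1 with $u_0=a$, $u=0$ and $g_k(\mathcal T)=h_k(\theta_{\mathcal T})$ gives

$$a\ge\mathbb E\sum_{k\notin\mathcal S}x_kh_k(\theta_{\mathcal S\cup k}).\tag{10}$$

Fix $\mathcal S$. Since $a>1$, there is a $\theta>0$ with

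$$\sum_{k\in\mathcal S}h_k(\theta)+\max(1,1/\theta)=a.$$

As $h_k(\theta)\le\max(1,1/\theta)$, we have $\theta_{\mathcal S\cup k}\le\theta$. Put $t=\theta-1$, and note that

$$x_kh_k(\theta)=x_k-\alpha_kt+\frac{\alpha_k\beta_kt^2}{1+\beta_kt}.$$

Using $1+x_k=(x_k+\theta)h_k(\theta)$, we obtain

$$\begin{aligned}
\sum_{k\notin\mathcal S}x_kh_k(\theta_{\mathcal S\cup k})+\sum_{k\in\mathcal S}(1+x_k)
&\ge\sum_kx_kh_k(\theta)+a\theta-\max(\theta,1)\\
&=\sum_kx_k+a-1-\frac{|t|}2+\sum_k\frac{\alpha_k\beta_kt^2}{1+\beta_kt}\\
&\ge\sum_kx_k+a-1-\frac{|t|}2+\frac{t^2}{2(1+|t|)}\\
&\ge\sum_kx_k+a-\frac32 .
\end{aligned}$$

Taking expectations and using (10) gives $\sum_k\big(x_k-\mu_k(1+x_k)\big)\le3/2$. The left side is $\sum_k\nu_k$. ∎

**Proof of Theorem 1.** The lower bound on $1/L^*$ is Section III-B. Now sum over all nodes, and put

$$\Delta'=\sum_k(x_k-\omega_k)^+=\sum_k\nu_k^+/q_k.$$

Lemma 2 gives $\Delta'\le2/\min_kq_k$. Together with Cauchy–Schwarz and $1/q_k=1+\omega_k$, it also gives

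$$\Delta'^2\le\Big(\sum_k\nu_k^+\Big)\sum_k\frac{\nu_k^+}{q_k}(1+\omega_k)\le2(\Delta'+\Omega).$$

Thus $\Delta'\le\Delta$, and (3) gives the upper bound.

Both $(Lx_k)$ and $(\omega_k/\Omega)$ sum to one. The left side of (5) is therefore

$$2\sum_k(Lx_k-\omega_k/\Omega)^+\le2L\Delta'+2(L\Omega-1)^+ .\qquad∎$$

## Appendix C: Proof of Theorem 2

Fix $\delta$ and let $n\to\infty$. Implicit constants may depend on $\delta$.

**1) Storage and throughput.** For large $n$, both $Y_p$ and $Y'_p$ lie between $2$ and $\kappa_pn-1$. The conditioning of $G$ is symmetric and removes probability $O(n^{-10})$. The fractional part of a Gaussian with growing variance tends to the uniform law. Hence

$$\mathbb EY=n\rho-\delta\mathbf 1+o(1),\qquad \mathbb EY'=n\rho-\delta\mathbf 1+\zeta+o(1).$$

The storage constraints therefore hold strictly, and

$$\kappa_pn(q_p\bar x_p-\mu_p)=d_p-(3+\omega_p)\delta+o(1).\tag{11}$$

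Put $\Gamma=\sum_p\kappa_pn\bar x_p$. Measure data in units of $QNT/\Gamma$ bits, and give Shuffle Method 2 one unit of channel time. We will show that only $o(1/n)$ units are left to send uncoded.

Each node of class $p$ then has throughput at least $\bar x_p(1-o(1/n))$. By (11), letting $\delta\to0$ sufficiently slowly proves the theorem. For each $n$, all proportions may be approximated by rationals at arbitrarily small cost and realized by suitable $N,Q,T$.

**2) Filling the packets.** Fix a class $p$. Its requests from files whose holder sets have counts $y$ amount to

$$\alpha(y)=\bar x_p(\kappa_pn-y_p)\Pr(Y=y).$$

The packet space available to its nodes $k$, in sets $\mathcal T$ for which $\mathcal T\setminus k$ has counts $t$, amounts to

$$\beta(t)=(t_p+1-\tau_p)\Pr(Y'=t+e_p).$$

By the choice of $\bar x_p$, these measures have the same total mass, which is $O(n)$.

Space at $t$ can carry requests at any $y\ge t$. Indeed, for each pair $(k,\mathcal T)$, divide the assigned space equally among the sets $\mathcal S\supseteq\mathcal T\setminus k$ that avoid $k$ and have counts $y$. By symmetry within classes, every pair $(k,\mathcal S)$ with $k\in\mathcal C_p\setminus\mathcal S$ and counts $y$ receives the same amount.

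Call $\mathcal U\subseteq\mathbb Z^P$ an *up-set* if $t\in\mathcal U$ and $y\ge t$ imply $y\in\mathcal U$. By the max-flow min-cut theorem, the least unserved amount is

$$\max_{\mathcal U\text{ up-set}}\big(\beta(\mathcal U)-\alpha(\mathcal U)\big).$$

This is the finite form of Strassen's coupling criterion [12]. Let $\bar\alpha,\bar\beta$ be the normalized measures. It suffices to prove, uniformly over up-sets, that

$$\bar\beta(\mathcal U)\le\bar\alpha(\mathcal U)+O(n^{-10}).\tag{12}$$

**3) Comparison of two Gaussians.** Put $\epsilon_n=(\ln n)^2/n$. The measure $\bar\alpha$ is the law of $Y$ reweighted by

$$\kappa_pn-Y_p=\kappa_pq_pn\,e^{-G_p/(\kappa_pq_pn)}\,(1+O(\epsilon_n)).$$

The measure $\bar\beta$ is the law of $Y'-e_p$ reweighted by

$$Y'_p-\tau_p=\rho_pn\,e^{G_p/(\rho_pn)}\,(1+O(\epsilon_n)).$$

Exponential reweighting translates a Gaussian. Let $\mathcal N_\alpha$ and $\mathcal N_\beta$ be the Gaussian laws with covariance $n\Sigma$ and respective means

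$$n\rho-\delta\mathbf 1-\frac{\Sigma e_p}{\kappa_pq_p},\qquad n\rho-\delta\mathbf 1+\zeta-e_p+\frac{\Sigma e_p}{\rho_p}.$$

For any $\mathcal U\subseteq\mathbb Z^P$, let $\tilde{\mathcal U}$ be its preimage under rounding. Uniformly in $\mathcal U$,

$$\bar\alpha(\mathcal U)=(1+O(\epsilon_n))\,\mathcal N_\alpha(\tilde{\mathcal U})+O(n^{-10}),\tag{13}$$

and the same holds for $\bar\beta$ and $\mathcal N_\beta$.

The first mean minus the second is $e_p-\zeta-\Sigma e_p/s_p$. This vector is at least $\delta\mathbf 1$, because

$$\frac{\Sigma_{jp}}{s_p}=(1+\delta)1_{j=p}-s_j\max(z_j,z_p)\le1_{j=p}+\delta-(d_j+\tau_j).$$

Now let $\mathcal U$ be an up-set, and put $a=\mathcal N_\alpha(\tilde{\mathcal U})$ and $b=\mathcal N_\beta(\tilde{\mathcal U})$. The set $\tilde{\mathcal U}$ is also closed upward. Thus $a$ is at least the $\mathcal N_\beta$-measure of its Euclidean $\delta$-neighborhood.

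Let $\Psi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [13] states that the $t$-neighborhood of a set of standard Gaussian measure $b$ has measure at least $\Psi(\Psi^{-1}(b)+t)$. After a linear change of variables, it gives

$$a\ge\Psi\Big(\Psi^{-1}(b)+\delta/\sqrt{n\|\Sigma\|}\Big).$$

The derivative of $\ln\frac{\Psi}{1-\Psi}$ is bounded below by a positive constant. Hence, for some $c_0>0$ independent of $\mathcal U$ and all large $n$,

$$a\ge\Big(1+\frac{c_0}{\sqrt n}\Big)b\ \ \text{if }b\le\tfrac12,\qquad 1-b\ge\Big(1+\frac{c_0}{\sqrt n}\Big)(1-a)\ \ \text{if }b>\tfrac12 .$$

Apply (13) to $\mathcal U$ in the first case and to its complement in the second. Since $\epsilon_n=o(n^{-1/2})$, this proves (12). ∎

## Appendix D: Proof of Theorem 3

Lemma 2 and (6) give

$$x_k=\omega_p+\nu_k/q_p\quad(k\in\mathcal C_p),\qquad\sum_k|\nu_k|=O(1).\tag{14}$$

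The *type* of a set of nodes is its vector of counts divided by $n$. Let $\xi$ be the type of $\mathcal S$, so that $\mathbb E\xi=\rho$. We will use $\omega_p(\kappa_p-\rho_p)=\rho_p$.

**1) Concentration and the vector $\tau$.** Fix $p$. Apply Lemma 1 with $u_0=1$, $u=0$, prices $g_k(\mathcal T)=1/(|\mathcal T\cap\mathcal C_p|+\sqrt n)$ on $\mathcal C_p$, and zero prices elsewhere. With $\epsilon=(1+\sqrt n)/n$, (14) gives

$$1\ge\omega_p\,\mathbb E\,\frac{\kappa_p-\xi_p}{\xi_p+\epsilon}-O(n^{-1/2}).$$

On $[0,\kappa_p]$, the function $y\mapsto\omega_p(\kappa_p-y)/(y+\epsilon)$ has second derivative bounded below by a positive constant. Its value at $\rho_p$ is $1-O(n^{-1/2})$. Hence $\operatorname{Var}\xi_p=O(n^{-1/2})$.

Let $E^*$ consist of the groups whose types are within $n^{-1/8}$ of $\rho$ in every coordinate. By Chebyshev's inequality, with probability $1-o(1)$ every set $\mathcal S\cup k$ is in $E^*$. Apply Lemma 1 with $u_0=1_{E^*}$, $u=0$, and prices $1_{E^*}/(\rho_1n+n^{7/8})$ on $\mathcal C_1$ only. This gives $f(E^*)\ge1-o(1)$. After passing to a subsequence,

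$$\sum_{k\in\mathcal C_p}f_k(E^*)\to\tau_p\tag{15}$$

for a probability vector $\tau$. Define $z$ by (7).

**2) Reduction to positive vectors.** For the rest of this appendix, relabel the classes so that $z_1\ge\dots\ge z_P$. For $c\in\mathbb R^P$, put $B_p=\sum_{j\ge p}c_j$ and $B_{P+1}=0$. Then

$$\begin{aligned}
c^{\mathsf T}A(z)c&=\sum_p\frac{c_p^2}{s_p}-\sum_pz_p(B_p^2-B_{p+1}^2)\\
&=\sum_p\frac{(B_p-B_{p+1})^2}{s_p}+\sum_{p\ge2}(z_{p-1}-z_p)B_p^2-z_1B_1^2 .
\end{aligned}\tag{16}$$

By changing the sign of $c$, we may assume $B_1\ge0$. Replace $B_p$ by $\min_{j\le p}B_j^+$. This preserves $B_1$, increases no $|B_p|$ or $|B_p-B_{p+1}|$, and makes $c$ nonnegative. By continuity, it therefore suffices to prove $c^{\mathsf T}A(z)c\ge0$ when all $c_p>0$. Fix such a $c$.

**3) The prices.** Fix a positive integer $M$. We use $I=PM$ steps, and step $i$ belongs to class $p(i)=\lceil i/M\rceil$. Define

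$$b_0=B_1,\qquad b_i=b_{i-1}-\frac{c_{p(i)}}M,\qquad\gamma_i=\frac{b_{i-1}^2-b_i^2}{s_{p(i)}}>0 .$$

Thus $b_{(p-1)M}=B_p$ and $b_I=0$. For $\theta\ge0$, put

$$h_i(\theta)=\frac{\gamma_i}{\mu_{p(i)}+q_{p(i)}\theta},\qquad W_i(\theta)=\sum_{l>i}\kappa_{p(l)}\omega_{p(l)}h_l(\theta),\qquad Z_i=-W_i'.$$

Each $W_i$ is convex. For $i<I$, the function $Z_i$ is positive and decreases to zero. Also $W_I=Z_I=0$, and

$$Z_i(1)=\sum_{l>i}\rho_{p(l)}\gamma_l,\qquad Z_i'(1)=-2b_i^2 .\tag{17}$$

For $y\in\prod_p[0,\kappa_p]$, set $\theta_0=1$. Let $\theta_i=\theta_i(y)$ be the least nonnegative number with

$$Z_i(\theta_i)+y_{p(i)}h_i(\theta_i)\le Z_{i-1}(\theta_{i-1}).\tag{18}$$

Equality holds whenever $\theta_i>0$. By (17), $\theta_i(\rho)=1$ for all $i$.

Each $\theta_i$ is bounded and Lipschitz, by induction on $i$. The right side of (18) is Lipschitz and bounded away from zero, which bounds $\theta_i$. For $i<I$, the derivative of the left side in $\theta_i$ is bounded away from zero on bounded intervals, which gives the Lipschitz property. For $i=I$, it follows from

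$$\theta_I=\frac1{q_P}\Big(\frac{y_P\gamma_I}{Z_{I-1}(\theta_{I-1})}-\mu_P\Big)^+.$$

By the implicit function theorem, every $\theta_i$ is also smooth near $\rho$. The total prices

$$\Phi_p(y)=\sum_{i:\,p(i)=p}h_i(\theta_i(y))$$

have the same regularity and do not depend on $n$. They satisfy $\Phi_p(\rho)=(B_p^2-B_{p+1}^2)/s_p$.

**4) Applying Lemma 1.** Evaluate each $\theta_i$ at the type of the group. At step $i$, take

$$u_0=Z_{i-1}(\theta_{i-1}),\qquad u=Z_i(\theta_i),\qquad g_k=\frac{h_i(\theta_i)}n\,1_{k\in\mathcal C_{p(i)}}.$$

The functions $u$ and $g_k$ are nonincreasing in $\theta_i$, and (18) is the budget condition. Sum (4) over the steps. Use $\hat f_k(g)\ge f_k(E^*)\min_{E^*}g$ and (15) for the sender terms. This yields

$$Z_0(1)\ge\frac1n\sum_p\sum_{k\in\mathcal C_p}x_k\,\mathbb E\Big[1_{k\notin\mathcal S}\,\Phi_p\Big(\xi+\frac{e_p}n\Big)\Big]+\frac1n\sum_p\Phi_p(\rho)\tau_p-o\Big(\frac1n\Big).\tag{19}$$

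Put $F(y)=\sum_p\omega_p(\kappa_p-y_p)\Phi_p(y)$, and split $x_k$ as in (14). We have $\xi\to\rho$ in probability, and each $\Phi_p$ is Lipschitz and smooth near $\rho$. By bounded convergence, the terms with $\omega_p$ contribute

$$\mathbb EF(\xi)+\frac1n\sum_p\rho_p\,\partial_p\Phi_p(\rho)+o(1/n).$$

Since $\sum_k|\nu_k|=O(1)$ and $\Pr(k\notin\mathcal S)=q_p$, the other terms contribute

$$\frac1n\sum_p\Phi_p(\rho)\sum_{k\in\mathcal C_p}\nu_k+o(1/n).$$

**5) A bound valid for every file mapping.** We claim that $\mathbb EF(\xi)\ge Z_0(1)$. Fix $y$ and put $U_i=W_i(\theta_i)+\theta_iZ_i(\theta_i)$. For $p=p(i)$, we have $(\omega_p+\theta)h_i(\theta)=\gamma_i/q_p$. Therefore

$$\begin{aligned}
\omega_p(\kappa_p-y_p)h_i(\theta_i)+\frac{y_p\gamma_i}{q_p}
&=\kappa_p\omega_ph_i(\theta_i)+\theta_iy_ph_i(\theta_i)\\
&=W_{i-1}(\theta_i)+\theta_iZ_{i-1}(\theta_{i-1})-U_i\\
&\ge U_{i-1}-U_i .
\end{aligned}$$

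The second line uses equality in (18) when $\theta_i>0$. The third uses the tangent to the convex function $W_{i-1}$ at $\theta_{i-1}$. Summing over $i$ gives

$$F(y)+\sum_i\frac{y_{p(i)}\gamma_i}{q_{p(i)}}\ge W_0(1)+Z_0(1).$$

At $y=\xi$, the sum on the left has expectation $W_0(1)$. This proves the claim.

Substitute the claim into (19), multiply by $n$, and let $n\to\infty$. By (6),

$$\sum_pz_p(B_p^2-B_{p+1}^2)=\sum_p\Phi_p(\rho)(d_p+\tau_p)\le-\sum_p\rho_p\,\partial_p\Phi_p(\rho).\tag{20}$$

**6) The derivative.** Fix $p$ and put $\eta_i=1+s_p\,\partial_p\theta_i(\rho)$. Steps of earlier classes do not involve $y_p$, so $\eta_{(p-1)M}=1$. For a step of class $p$, differentiating the equality in (18) and using (17) gives

$$(b_{i-1}^2+b_i^2)\,\eta_i=2b_{i-1}^2\,\eta_{i-1}.$$

Since $2b_{i-1}b_i\le b_{i-1}^2+b_i^2$, it follows that $b_i\eta_i\le b_{i-1}\eta_{i-1}\le B_p$. Consequently

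$$(b_{i-1}^2-b_i^2)\eta_i\le\frac{2B_pc_p}M\cdot\frac{b_{i-1}(b_{i-1}+b_i)}{b_{i-1}^2+b_i^2}\le\frac{2B_pc_p}M\Big(1+\frac{c_p}{2Mb_{i-1}}\Big).$$

At the $j$-th step from the end of the class, $b_{i-1}\ge jc_p/M$. The sum of these bounds over the class is thus at most $2B_pc_p+O((1+\ln M)/M)$. Since $B_p^2-B_{p+1}^2=2B_pc_p-c_p^2$,

$$-\rho_p\,\partial_p\Phi_p(\rho)=\frac1{s_p}\sum_{i:\,p(i)=p}(b_{i-1}^2-b_i^2)(\eta_i-1)\le\frac{c_p^2}{s_p}+O\Big(\frac{1+\ln M}M\Big).$$

The left side of (20) does not depend on $M$. Letting $M\to\infty$ and using (16) gives $c^{\mathsf T}A(z)c\ge0$. ∎

## Appendix E: Proof of Theorem 4

Order the classes by increasing storage again, and put $\Lambda=\sum_ps_p\lambda_p^2$.

**1) Reduction to an optimization.** Choose schemes with $1/L\ge1/L^*-1/n$. Their class excesses $\sum_{k\in\mathcal C_p}\nu_k$ are bounded above by Lemma 2. By (3) and Theorem 1, they are then also bounded below. Theorem 3 applies to every limit point.

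Under (7),

$$\sum_p\frac{d_p}{q_p}=\sum_p\rho_pz_p-\sum_p\frac{\tau_p}{q_p},$$

and the last sum is minimized by $\tau=e_1$. By (3) and Theorems 2 and 3, it remains to show that

$$\max\Big\{\sum_p\rho_pz_p:\ A(z)\succeq0\Big\}=\Lambda.\tag{21}$$

**2) Upper bound.** Put $c_p=s_p\lambda_p>0$. Then $c([p])\le\sqrt{R_p}$, with equality for $p=P$ and whenever $\lambda_p<\lambda_{p+1}$.

The ratio $c_p/\rho_p=q_p\lambda_p$ is nonincreasing in $p$. This is immediate where $\lambda_p=\lambda_{p+1}$. Otherwise $c([p])=\sqrt{R_p}$, and

$$\frac{c_p}{\rho_p}\ge\frac{\sqrt{R_p}-\sqrt{R_{p-1}}}{\rho_p}\ge\frac1{2\sqrt{R_p}}\ge\frac{\sqrt{R_{p+1}}-\sqrt{R_p}}{\rho_{p+1}}\ge\frac{c_{p+1}}{\rho_{p+1}}.$$

Hence, for any $\mathcal J\subseteq[P]$, the sum $c(\mathcal J)$ is at most the value at $\rho(\mathcal J)$ of the piecewise linear function through the points $(R_p,c([p]))$. Concavity of the square root gives $c(\mathcal J)^2\le\rho(\mathcal J)$. This construction of $c$ is an instance of Fujishige's lexicographically optimal base [14], for the submodular function $\sqrt{\rho(\cdot)}$.

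For any $z$, put $\mathcal J_t=\{p:z_p\le t\}$. Since $c([P])^2=\rho([P])$,

$$\sum_{j,p}c_jc_p\max(z_j,z_p)-\sum_p\rho_pz_p=\int_{-\infty}^{\infty}\big(\rho(\mathcal J_t)-c(\mathcal J_t)^2\big)\,dt\ge0 .\tag{22}$$

If $A(z)\succeq0$, the double sum is at most $\sum_pc_p^2/s_p=\Lambda$. This proves the upper bound in (21).

**3) Attainment.** Define

$$z_P=\frac{\lambda_P}{c([P])},\qquad z_p=z_{p+1}-\frac{\lambda_{p+1}-\lambda_p}{c([p])}.$$

Then $z$ is nondecreasing. Downward induction on $j$ gives $\sum_pc_p\max(z_j,z_p)=\lambda_j$, that is, $A(z)c=0$.

Identity (16) holds for any $z$ after sorting, and shows that the quadratic form of $A(z)$ is nonnegative on vectors with zero sum. Every vector is a multiple of $c$ plus such a vector. Hence $A(z)\succeq0$.

The sequence $z$ increases only where $\lambda$ does, so the integrand in (22) vanishes. Thus $\sum_p\rho_pz_p=\sum_jc_j\lambda_j=\Lambda$. This proves (21) and (8).

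**4) The case $q_1\le2q_P$.** For every $p\ge1$,

$$\frac{R_P}{R_p}\le1+\frac{q_1}{q_P}\cdot\frac{S_P-S_p}{S_p}\le\Big(\frac{S_P}{S_p}\Big)^2 .$$

All the points therefore lie on or above the chord from the origin to $(S_P,\sqrt{R_P})$. So $\lambda_p=\sqrt{R_P}/S_P$ for every $p$, and $\Lambda=R_P/S_P$. ∎
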